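# Randomization Balances Local Potential Outcomes under Arbitrary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual analysis of an experiment with interference assumes an exposure model, which gives each unit a small table of potential outcomes. Randomization then balances these tables across exposures. We show that a form of this balance survives with no assumptions on interference. If treatments are assigned independently, then with high probability each unit can be given a table of its true potential outcomes, taken at assignments close to the observed one, so that the tables are balanced. Hence the classical sharp bounds have assumption-free counterparts with the same values. A single experiment can lower bound the number of units who were helped, and the number whose responses are not monotone, additive, or explained by simple contagion. Knowing the network to be correct would not improve these bounds. We also characterize the possible joint outcomes of finitely many population-level interventions. The balance theorem is proved from the density Hales–Jewett theorem, and implies it.

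## 1 Introduction

When one unit's treatment can change the outcomes of others, analysts usually posit an exposure model: a short list of units whose treatments determine each outcome (Aronow and Samii, 2017). If the model is right, each unit has a table of potential outcomes, and randomization balances the tables across exposure levels. Balance turns differences in means into average effects. It also justifies bounds on the number of units who were helped, or who respond only when two friends are treated. In epidemics, markets and social networks, however, the model is seldom right.

Choi (2021) showed that something survives with no model at all. Outcomes under a fixed counterfactual, such as treating no one, are balanced whatever the interference. One can therefore estimate contrasts of attributable effects. But contrasts are relative, so a group that appears better protected may only have been harmed less. They also say little about mechanism. This leaves open how much of the usual analysis randomization alone can support.

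Our main result is that entire tables can be balanced. To form a table for a unit, we vary the treatments on its list, let a few companion treatments vary along with them, and hold all others at their observed values. The companions come from a prespecified group whose size may grow arbitrarily slowly. Theorem 1 shows that some choice of companions balances the tables, with high probability and uniformly over all forms of interference. There are three consequences.

1. **Signed effects.** The difference in means from a single experiment is close to an average of unit-level causal effects (Proposition 1).
2. **Sharp bounds and mechanisms.** The linear programming bounds of a correct exposure model remain valid, and cannot be improved (Theorem 2). For a broad class of mechanisms, they bound the fraction of units that do not follow the mechanism. That estimand makes no reference to companions or to a network.
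3. **Interventions.** For finitely many interventions with distinct coverage levels, arbitrary interference has the same identified set as stratified interference (Theorem 3). This set can be strictly smaller than the one implied by all contrasts.

The corresponding statements about expectations are easy. The difficulty is that we observe one experiment and have no law of large numbers, since all outcomes may flip together. We use a density theorem from Ramsey theory in its place.

**Limitations.** Treatments must be assigned independently; the result is false under complete randomization. The balancing companions exist but are not observed, so most conclusions are one-sided. The overall effect relative to treating no one remains unidentified. Finally, Theorem 1 is an identification result with poor constants. We give explicit root-$N$ bounds for binary treatments, but they cover a smaller class of mechanisms (Theorem 4).

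### 1.1 Related Work

The closest works are Choi (2021), which builds on Rosenbaum (2001, 2007), and Choi (2024), which lower bounds the number of units that violate a given exposure model. Both use the fact that the relevant counterfactuals are fixed, or depend on a known set of treatments. The same is true of conditional randomization tests (Aronow, 2012; Athey et al., 2018). In the mechanisms we consider, each outcome may depend on every treatment in an unknown way. Gao et al. (2026) show that specification tests of exposure models cannot have uniform power. Our bounds instead quantify the departures that given data can demonstrate.

Leung (2026) shows, with unrestricted interference, that the *expectation* of an exposure contrast is a convex average of unit-level effects under suitable designs. Results linking the observed contrast to its expectation restrict interference (Sävje et al., 2021; Leung, 2022; Park and Wager, 2026). We obtain such a representation for the observed contrast itself.

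**Other related works.** Bounds based on response tables are due to Balke and Pearl (1997), Tian and Pearl (2000), and VanderWeele and Robins (2008). Robins et al. (2015) connect causal interactions to Bell's inequality.

Our proofs borrow from the parallel repetition of games. Verbitsky (1996) introduced the use of a combinatorial line to reduce many coordinates to one, and Hązła et al. (2016) proved a converse. The box argument goes back to Erdős (1964) and Cai et al. (1992). In that language, Theorem 3(a) is a concentration statement of the kind proved by Rao (2011) for two players and by Liu et al. (2026) for GHZ games. Our additional step is to find a line whose varying coordinates are representative of the whole sample.

## 2 Basic Approach

We begin with the comparison of treated and control units.

### 2.1 Defining Local Effects

Let $X_1,\dots,X_N$ be independent Bernoulli treatments with a fixed success probability in $(0,1)$. The outcomes are $Y_i=f_i(X)\in\{0,1\}$, where the functions $f_i$ are fixed, arbitrary and unknown.

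Before randomization, divide the units in any way into *panels*, each with at least $m$ members. Let $i$ be treated, and let $T$ be a set of treated members of its panel that contains $i$. The effect on $i$ of treating $T$ is
$$A_i(T)=Y_i-f_i(X\text{ with the units of }T\text{ moved to control}).$$
Like the attributable effect, this is a latent variable defined at the observed assignment. Its counterfactual changes only part of one panel.

### 2.2 A Simple Estimand

Call a treated unit *helped* if $A_i(T)=1$ for some such $T$. Let $N_1$ be the number of treated units, and let $\hat\tau_1$ be the difference in mean outcomes between treated and control.

**Proposition 1.** *Let $m\to\infty$. There are sets $T_i$, depending on $X$ and $f$, such that uniformly in $f$,*
$$\frac1{N_1}\sum_{i:X_i=1}A_i(T_i)=\hat\tau_1+o_P(1).$$
*In particular, the fraction of treated units who were helped is at least $\hat\tau_1-o_P(1)$.*

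This is the same lower bound that holds without interference.

### 2.3 Discussion

**Companions are needed.** Suppose panels have size exactly $m$, and let $f_i(x)=h(\sum_{j\ne i}x_j)$, where $h(n)=1\{n \bmod 2m\ge m\}$. If $N_1$ is a multiple of $2m$, then $\hat\tau_1=1$ while every $A_i(T)$ is zero. For fixed $m$, this event has probability tending to $1/(2m)$, so $m$ must grow. The case $m=1$ is the parity strategy from hat-guessing puzzles. It shows that the observed contrast need not resemble the effect of a unit's own treatment.

**Independence is needed.** Suppose $N_1$ is fixed by design, and take $h(n)=1\{n<N_1\}$. Then $\hat\tau_1=1$ under every possible assignment, although no treatment ever helps anyone.

### 2.4 Comparison with other Estimands

Choi's contrast $\tau_1$ is also estimated by $\hat\tau_1$. Proposition 1 therefore gives $\tau_1$ a signed interpretation. The program as a whole may have been harmful, but about $N_1\tau_1$ treated units, or more, would have done worse had their own treatment and a few others been withheld.

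Without interference, the average in Proposition 1 is the sample average effect on the treated. Suppose instead that each outcome depends on at most $D=o(N)$ treatments. Choose panels of size at most $2m$ at random, with $mD/N\to0$. Then $A_i(T)=A_i(\{i\})$ for all but a vanishing fraction of units, and we recover consistency for the direct effect, of the kind studied by Sävje et al. (2021).

## 3 General Case

**Preliminaries.** Treatments are now i.i.d. with a fully supported distribution $\pi$ on a finite set $Q$. The outcomes $Y_i=f_i(X)$ lie in a finite set $\mathcal Y$.

Each unit has a prespecified list $\eta_i=(\eta_{i1},\dots,\eta_{ik})$ of distinct units, such as itself and some friends. The list need not contain the units that actually affect it. Its exposure is $Z_i=X_{\eta_i}\in\Omega=Q^k$, with distribution $\mu=\pi^k$. Let $\rho=\min_z\mu(z)$.

We divide the units into panels of size at least $m$, such that the lists within a panel are disjoint. If no unit appears on more than $d$ lists, then each list meets at most $k(d-1)$ others. A graph of maximum degree less than $r$ has a proper $r$-coloring whose class sizes differ by at most one (Hajnal and Szemerédi, 1970). So panels with sizes between $m$ and $2m$ exist for every $m\le N/(kd)$.

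**Local tables.** A *table* is a function $g:\Omega\to\mathcal Y$, and $\mathcal G$ denotes the set of tables.

Fix a unit $i$. For each position $t$, choose a subset $S_t$ of its panel such that $i\in S_t$ and $Z_{i't}=Z_{it}$ for all $i'\in S_t$. For $z\in\Omega$, obtain $X^z$ from $X$ by giving treatment $z_t$ to unit $\eta_{i't}$, for every $t$ and every $i'\in S_t$. We call
$$g(z)=f_i(X^z)$$
a *local table* of unit $i$, and write $\mathcal M_i(X)$ for the set of them. Each satisfies $g(Z_i)=Y_i$. If $f_i$ depends only on $Z_i$, the usual table of potential outcomes is the only local table.

**Balance.** The imbalance of tables $g_1,\dots,g_N$ is
$$\Delta(g_1,\dots,g_N)=\sum_{z\in\Omega}\sum_{g\in\mathcal G}\left|\frac1N\sum_{i=1}^N1\{g_i=g\}\big(1\{Z_i=z\}-\mu(z)\big)\right|. \tag{1}$$
Let $\Delta^*$ be its minimum over $g_i\in\mathcal M_i(X)$.

**Theorem 1.** *There is a sequence $\epsilon_m\to0$, depending only on $\pi$, $k$ and $|\mathcal Y|$, such that for all lists, panels and functions $f_1,\dots,f_N$ as above,*
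$$\mathbb E\,\Delta^*\le\epsilon_m .$$
*If treatments are binary, one may take $\epsilon_m=Cm^{-c}$ for some $C,c>0$.*

For numerical outcomes, the mean outcome at exposure $z$ is thus consistent for $N^{-1}\sum_i g_i(z)$, where the $g_i$ are the minimizing tables. In particular, the average local effect $N^{-1}\sum_i(Y_i-g_i(0,\dots,0))$ can be estimated. It is the local analogue of the intercept that is unidentified in Choi (2021).

A *combinatorial line* in $Q^N$ is a set of $|Q|$ points, obtained by fixing some coordinates and giving the remaining nonempty set of coordinates a common value that runs through $Q$. The density Hales–Jewett theorem says that sets containing no line have vanishing density. It is a special case of Theorem 1.

**Proposition 2.** *Let $\pi$ be uniform, let $\eta_i=(i)$, and use a single panel. If $B\subseteq Q^N$ contains no combinatorial line and every $f_i$ is the indicator of $B$, then $\mathbb E\Delta^*\ge \mathbb P(X\in B)/|Q|$.*

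For $|Q|=3$ there are such sets of density $\exp(-O(\sqrt{\log N}))$ (Polymath, 2010, Theorem 1.3). So with three treatment arms, no polynomial rate is possible in Theorem 1.

### 3.1 Estimation

**Sharp bounds.** Let $c:\Omega\times\mathcal G\to[0,1]$ be any unit-level quantity that would be of interest under a correct exposure model. Our estimand is
$$\psi=\frac1N\sum_{i=1}^N\max_{g\in\mathcal M_i(X)}c(Z_i,g).$$
If $c$ is an indicator, $\psi$ is the fraction of units that show the indicated behavior for some choice of companions.

For conditional distributions $p(y\mid z)$, define
$$L(p)=\min_{\lambda}\Big\{\sum_{z,g}\mu(z)\lambda(g)c(z,g)\ :\ \sum_{g:\,g(z)=y}\lambda(g)=p(y\mid z)\text{ for all }z,y\Big\}, \tag{2}$$
where $\lambda$ ranges over distributions on $\mathcal G$. This is the classical sharp bound. Let $\hat p(y\mid z)$ be the observed frequency of $y$ among units with exposure $z$, with an arbitrary distribution used for empty cells.

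**Theorem 2.** *Let $m\to\infty$.*

*(a) Uniformly over all $f$, it holds that $\psi\ge L(\hat p)-O_P(\epsilon_m)$.*

*(b) Let $\tilde L$ be any statistic such that $\mathbb P(\tilde L\le\psi)\ge1-\alpha$ whenever each $f_i$ depends only on $Z_i$. Suppose that given $X$, the outcomes are independent with $Y_i\sim p(\cdot\mid Z_i)$. Then for every $\delta>0$,*
$$\liminf\mathbb P\big(\tilde L\le L(p)+\delta\big)\ge1-\alpha .$$

Part (b) says that even an analyst who knows the network is correct cannot improve on (a). It concerns populations in which covariates, and dependence between outcomes, carry no further information.

**Mechanisms.** Call a property of response functions *hereditary* if it is preserved by fixing arguments, merging arguments into one, reordering them, and adding arguments that have no effect. For binary treatments, examples include:

- being increasing, or being decreasing;
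- being submodular, or being supermodular;
- being additive, or a polynomial of degree at most $r$;
- depending on at most $r$ treatments, whose identities are unknown;
- being a threshold rule $1\{\sum_jw_jx_j\ge w_0\}$ with unknown weights.

If $f_i$ has a hereditary property, then so does each of its local tables. If $f_i$ depends only on $Z_i$, the converse also holds. Taking $c(z,g)=1\{g\text{ lacks the property}\}$ therefore gives the following.

**Corollary 1.** *For every hereditary property, both parts of Theorem 2 hold with $\psi$ replaced by the fraction of units whose full response function $f_i$ lacks the property.*

**Interventions.** Let $R_1,\dots,R_N$ be i.i.d. labels in a finite set. A label records a unit's randomized treatment and any further coins needed to describe hypothetical interventions. For $a=0,\dots,K$, intervention $a$ gives unit $j$ the treatment $\sigma_a(R_j)$ and produces outcomes $Y^a_i$. The actual experiment is $a=0$. Others might treat no one, extend treatment to half of the controls, or cancel one arm.

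Let $\hat P$ be the empirical distribution of $(R_{\eta_i},Y_i^0,\dots,Y_i^K)$. Let $\mathcal P$ be the polytope of distributions of
$$\big(W,\ g^0(\sigma_0W),\dots,g^K(\sigma_KW)\big).$$
Here $W$ consists of $k$ independent labels, $\sigma_a$ acts coordinatewise, and $(g^0,\dots,g^K)$ is any random tuple of tables independent of $W$. Thus $\mathcal P$ treats the exposure model as correct, but gives each intervention its own table.

**Theorem 3.** *Let $m\to\infty$, with the label distribution and the interventions fixed.*

*(a) Uniformly over all $f$, the $\ell_1$ distance from $\hat P$ to $\mathcal P$ is $o_P(1)$.*

*(b) Suppose $\sigma_0(R_j),\dots,\sigma_K(R_j)$ have distinct distributions. For each $P\in\mathcal P$ there are random functions $f_i$, independent of $R$, for which $\hat P\to P$ in probability. Each $f_i$ depends only on the treatments in $\eta_i$ and the overall treatment proportions. Up to vanishing total variation, the law of $(R,Y^0)$ depends on $P$ only through its observable marginal.*

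Optimizing over members of $\mathcal P$ with the observed marginal therefore gives sharp bounds on averages under $\hat P$. When $\eta_i=(i)$, the model in (b) is the stratified interference of Hudgens and Halloran (2008), with a single group. For these estimands, that assumption has no identifying content.

**Finite samples.** For binary treatments, define a larger set $\mathcal M_i^{\pm}(X)$ of *mixed tables* by dropping the requirement $Z_{i't}=Z_{it}$. To obtain $X^z$, flip the treatments of all $\eta_{i't}$ with $i'\in S_t$, for each $t$ such that $z_t\ne Z_{it}$.

**Theorem 4.** *Let treatments be binary, and let $u:\Omega\times\mathcal G\to[-1,1]$ satisfy*
$$\sum_z\mu(z)u(z,g)\le0\quad\text{for all }g. \tag{3}$$
*For every $f$, with probability at least $1-\alpha$,*
$$\frac1N\sum_{i=1}^N\min_{g\in\mathcal M_i^\pm(X)}u(Z_i,g)\le\frac1\rho\sqrt{\frac{2^{k-1}\log(1/\alpha)}{m}} .$$

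Mixed tables inherit any hereditary property that is also preserved by complementing an argument. This includes additivity, bounded degree, bounded dependence, and threshold rules with unrestricted signs. For these properties the estimand does not involve the panels, so we may take $m=\lfloor N/(kd)\rfloor$. The error is then of order $N^{-1/2}$ for bounded $k$ and $d$.

### 3.2 Computation

The balancing tables never have to be found. The size of the linear program (2) does not depend on $N$, and the lists can be kept short because they need not be correct.

By duality, $L(p)$ is the maximum of $\sum_{z,y}\mu(z)p(y\mid z)s(z,y)$ over a finite collection of functions $s$ that does not depend on $p$. For each of them, $u(z,g)=s(z,g(z))-c(z,g)$ satisfies (3). Rescaling and applying Theorem 4 with a union bound gives a finite-sample form of Theorem 2(a), with $\psi$ defined using mixed tables.

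## 4 Examples

### 4.1 Simple and Complex Contagion

Let treatments and outcomes be binary, and let $\eta_i$ consist of two friends. Unit $i$ follows *simple contagion* if $f_i(x)=\max(\theta_i,\max_{j\in H_i}x_j)$. Here $\theta_i\in\{0,1\}$, and $H_i$ is the unknown set of units that can reach $i$ by a chain of any length. Such functions are submodular.

A table fails to be submodular when $g(1,1)-g(1,0)-g(0,1)+g(0,0)>0$, so that the two treatments reinforce each other. Write $p_{ab}=p(1\mid a,b)$ and $\beta=p_{11}-p_{10}-p_{01}+p_{00}$. For submodularity, we show in the supplement that
$$L(p)=\max\big\{0,\ \beta/2,\ \beta-\min(p_{11},\,p_{00},\,1-p_{10},\,1-p_{01})\big\}. \tag{4}$$
By Corollary 1, a convex exposure–response curve demonstrates reinforcement, however far influence travels.

Choi (2021) reports such a pattern for the insurance experiment of Cai et al. (2015), with pooled takeup of 40%, 43% and 56% for zero, one and two informed friends. These rates would give a bound of 5%. They serve only to indicate scale, since that experiment does not meet our design assumptions.

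For a finite-sample statement, let treatments be fair coins, and let $s(z,y)=1\{z=(0,0)\text{ or }y=z_1z_2\}$. Under simple contagion, the zero set of each mixed table is a product set, possibly empty. Such a table cannot have $g(1,0)=g(0,1)=0$ and $g(1,1)=1$. Hence
$$u(z,g)=\big(s(z,g(z))-\tfrac34\big)\,1\{\text{the zero set of }g\text{ is a product set}\}$$
satisfies (3). Its minimum over $\mathcal M_i^\pm(X)$ equals $s(Z_i,Y_i)-\frac34$ under simple contagion, and is always at least $s(Z_i,Y_i)-1$.

Apply Theorem 4 to $\frac43u$. With probability at least $1-\alpha$, the fraction of units not following simple contagion is at least
$$\frac4N\sum_{i=1}^Ns(Z_i,Y_i)-3-17\sqrt{\log(1/\alpha)/m}.$$
The first two terms estimate $p_{11}-p_{10}-p_{01}$, the synergy contrast of VanderWeele and Robins (2008).

### 4.2 Two Programs

Suppose two programs are assigned by independent fair coins $R_i=(B_i,C_i)$, with binary outcomes and $\eta_i=(i)$. Let $U_i$, $V_i$ and $\theta_i$ be the outcomes had only the first program, only the second, or neither been run. The programs' attributable effects on unit $i$ fail to add when
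$$I_i=Y_i-U_i-V_i+\theta_i\neq0 .$$
Suppose we observe $Y_i=B_iC_i$. In any tuple of tables compatible with this, $U$ depends only on $B$, $V$ depends only on $C$, and $\theta$ is constant. The alternating sum of $I$ over the four cells therefore equals 1, so $I\ne0$ in at least one cell. By Theorem 3(a), a fraction at least $\frac14-o_P(1)$ of the units have $I_i\neq0$.

Contrasts cannot show this. In its general form, the argument of Choi (2021) says that a function of the outcomes under some set of interventions is uncorrelated with any weight that has mean zero given the treatments under those interventions.

Consider the distribution in which $\theta=1$, $U$ is a fair coin independent of $R$, and $V=U$ if $BC=1$ and $V=1-U$ otherwise. This is the box of Popescu and Rohrlich (1994). Both $(U,\theta)$ and $(V,\theta)$ are independent of $R$. Any set containing the actual experiment, or both single programs, determines $R$ and admits only zero weights. So the distribution satisfies every contrast restriction, yet $\mathbb P(I\ne0)=\frac18$. Theorem 3 shows that no form of interference can produce it.

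## 5 Conclusions

Under independent randomization, a single experiment balances true local potential outcomes for some choice of companions, whatever the interference. Signed effects and the prevalence of many mechanisms can therefore be bounded as though the exposure model were correct. Finding practical finite-sample bounds for all hereditary properties remains open.

# Supplemental Material

## A Proofs

### A.1 Proof of Theorem 1

We use three known results.

**Density Hales–Jewett theorem** (Furstenberg and Katznelson, 1991; Polymath, 2012). For every finite set $\Omega$ and $\delta>0$, there is an $M$ such that each subset of $\Omega^M$ with density at least $\delta$ contains a combinatorial line.

**Hoeffding's inequalities** (1963). A mean-zero variable $\xi$ confined to an interval of length $\ell$ satisfies $\mathbb Ee^{s\xi}\le e^{s^2\ell^2/8}$. If $b$ values are sampled without replacement from a population in $[-1,1]$, their mean falls more than $t$ below the population mean with probability at most $e^{-bt^2/2}$.

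**Box inequality.** Let $V_1,\dots,V_k$ be independent, and take two independent copies $V_t^0,V_t^1$ of each. For $h\ge0$, applying Cauchy–Schwarz once for each $t$ gives
$$\mathbb E\prod_{\omega\in\{0,1\}^k}h(V_1^{\omega_1},\dots,V_k^{\omega_k})\ge\big(\mathbb Eh(V_1,\dots,V_k)\big)^{2^k}. \tag{S.1}$$

View $x\in\Omega^n$ as an array with $n$ rows and $k$ columns. A *frame* is a family $(x^z)_{z\in\Omega}$ formed as follows. Choose sets of rows $S_1,\dots,S_k$, place $z_t$ in rows $S_t$ of column $t$, and give all other entries values that do not depend on $z$. A row is *free* if it belongs to every $S_t$. A combinatorial line in $\Omega^n$ is a frame with $S_1=\dots=S_k\neq\emptyset$.

Call $\phi_1,\dots,\phi_n:\Omega^n\to[-1,1]$ *admissible* if
$$\sum_z\mu(z)\phi_i(x^z)\le0\quad\text{for every frame and each of its free rows }i. \tag{S.2}$$

**Lemma 1.** *Let $\kappa_m$ be the supremum of $\mathbb E\big(n^{-1}\sum_i\phi_i(x)\big)_+$ over $n\ge m$ and admissible functions, where $x\sim\mu^n$. Then $\kappa_m\to0$. If $|Q|=2$, then $\kappa_m\le Cm^{-c}$ for some $C,c>0$.*

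*Proof.* Let $q=|\Omega|$ and fix $0<\epsilon<1$. Suppose that
$$\mathbb P\Big(n^{-1}\sum_i\phi_i(x)>\epsilon\Big)\ge\epsilon .$$
We derive a contradiction whenever $n\ge n_0(\epsilon)$, for a threshold given in Step 3. It follows that $\kappa_m\le2\epsilon$ for $m\ge n_0(\epsilon)$.

**1. A set on which the cell means are nearly constant.** Let $n_z(x)$ be the number of rows equal to $z$, and let $\bar\phi_z(x)$ be the average of $\phi_i(x)$ over those rows, or zero if there are none. Call $x$ *typical* if $|n_z(x)-n\mu(z)|\le n^{2/3}$ for all $z$. By Chebyshev's inequality, this fails with probability at most $n^{-1/3}$. For typical $x$,
$$\Big|n^{-1}\sum_i\phi_i(x)-\sum_z\mu(z)\bar\phi_z(x)\Big|\le qn^{-1/3}.$$
So if $n\ge(2q/\epsilon)^3$, the typical arrays with $\sum_z\mu(z)\bar\phi_z(x)>\epsilon/2$ have probability at least $\epsilon/2$.

Round each $\bar\phi_z(x)$ down to a multiple of $\epsilon/4$. There are at most $(10/\epsilon)^q$ possible results. Hence there are numbers $e_z$, and a set $B$ of typical arrays with probability at least $\delta=(\epsilon/2)(\epsilon/10)^q$, such that
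$$\bar\phi_z(x)\ge e_z\ \text{ for all }x\in B,\ z\in\Omega,\qquad\sum_z\mu(z)e_z>\epsilon/4. \tag{S.3}$$

**2. A template.** We choose $M$ and a nonempty set $\mathcal T\subseteq\Omega^M$ such that any subset containing at least a fraction $\delta/2$ of $\mathcal T$ contains a frame with a free row. In general we take $\mathcal T=\Omega^M$, with $M$ given by the density Hales–Jewett theorem.

If $Q=\{0,1\}$, a smaller template is available. Let $G=\lfloor k(2/\delta)^{2^k}\rfloor+1$, and index $M=G^k$ rows by $j\in[G]^k$. For each $h\in[G]^k$, include the array whose $(j,t)$ entry is $1\{j_t\le h_t\}$.

Suppose $H\subseteq[G]^k$ has density at least $\delta/2$. Draw two independent uniform values $h_t^0,h_t^1$ for each $t$. By (S.1), all $2^k$ corners $(h_t^{\omega_t})_t$ lie in $H$ with probability at least $(\delta/2)^{2^k}>k/G$. Some pair of values coincides with probability at most $k/G$. So, after relabeling, $H$ contains all corners of a box with $h_t^0<h_t^1$ for every $t$. The corresponding arrays form a frame with $S_t=\{j:h_t^0<j_t\le h_t^1\}$, and row $j=h^1$ is free.

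**3. Planting the template.** Put
$$b=\lceil32\epsilon^{-2}\log(4M)\rceil,\qquad a=Mb,\qquad n_0(\epsilon)=\max\{(2q/\epsilon)^3,\ (6/\rho)^{12},\ a^4\}.$$
Draw a background array from $\mu^n$. Independently draw an ordered sample of $a$ distinct rows, and divide it into consecutive blocks $J_1,\dots,J_M$ of size $b$. For $w\in\mathcal T$, obtain $x(w)$ from the background by overwriting every row in $J_j$ with $w_j$, for each $j$. Call $w$ *good* if $x(w)\in B$ and
$$\frac1b\sum_{i\in J_j}\phi_i(x(w))\ge\bar\phi_{w_j}(x(w))-\epsilon/4\quad\text{for every }j. \tag{S.4}$$

We claim that each fixed $w$ is good with probability at least $\delta/2$. Let $P_1$ be the joint law of $x(w)$ and the ordered sample. Define a second measure $P_2$ by first drawing $x\sim\mu^n$, restricted to typical arrays, and then filling each block $J_j$ without replacement from the rows equal to $w_j$. Typical arrays have enough such rows, since $n\rho-n^{2/3}\ge a$.

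Under $P_2$ and given $x$, each block is a simple random sample from its matching rows. By Hoeffding's inequality, (S.4) fails with conditional probability at most $Me^{-b\epsilon^2/32}\le1/4$. Thus $P_2(\text{good})\ge3\delta/4$.

Let $a_z=b\,|\{j:w_j=z\}|$, and let $(n)_a$ denote the falling factorial. At any typical $x$ and compatible ordered sample,
$$\frac{P_1}{P_2}=\frac{\prod_z(n_z(x))_{a_z}}{(n)_a\prod_z\mu(z)^{a_z}}\ \ge\ \prod_z\Big(\frac{n_z(x)-a}{n\mu(z)}\Big)^{a_z}\ \ge\ \Big(1-\frac{2n^{-1/3}}{\rho}\Big)^a\ \ge\ 1-\frac{2n^{-1/12}}\rho\ \ge\ \frac23 ,$$
where we used $a\le n^{1/4}$ and $n\ge(6/\rho)^{12}$. Hence $P_1(\text{good})\ge\delta/2$, as claimed.

**4. Putting it together.** By averaging, some choice of background and blocks makes at least a fraction $\delta/2$ of $\mathcal T$ good. By Step 2, there is a frame $(w^z)$ of good arrays with a free row $j$, so that $w_j^z=z$. Then $(x(w^z))$ is a frame in $\Omega^n$ in which every row of $J_j$ is free. Averaging (S.2) over $J_j$ and applying (S.4) and (S.3) gives
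$$0\ \ge\ \sum_z\mu(z)\,\frac1b\sum_{i\in J_j}\phi_i(x(w^z))\ \ge\ \sum_z\mu(z)e_z-\frac\epsilon4\ >\ 0,$$
a contradiction. When $|Q|=2$, the threshold $n_0(\epsilon)$ is bounded by a polynomial in $1/\epsilon$, which gives the stated rate. ∎

*Proof of Theorem 1.* First let $u:\Omega\times\mathcal G\to[-1,1]$ satisfy (3), and put
$$\phi_i(X)=\min_{g\in\mathcal M_i(X)}u(Z_i,g).$$
Fix a panel of size $n$, and condition on all treatments outside its lists. The exposures of its members form an array with law $\mu^n$, and we identify such arrays with full assignments.

Take a frame with free row $i$, and let $g(z)=f_i(x^z)$. The sets $S_t$ of the frame show that this same table belongs to $\mathcal M_i(x^z)$ for every $z$. Thus $\phi_i(x^z)\le u(z,g)$, and (3) implies (S.2). Applying Lemma 1 and averaging over panels gives
$$\mathbb E\Big(\frac1N\sum_{i=1}^N\min_{g\in\mathcal M_i(X)}u(Z_i,g)\Big)_+\le\kappa_m. \tag{S.5}$$

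We now pass from a single $u$ to simultaneous balance. Let $D=|\Omega||\mathcal G|$, and let $\xi_i(g)\in[-1,1]^D$ have $(z,g')$ entry $1\{g=g'\}(1\{Z_i=z\}-\mu(z))$. Then $\Delta(g_1,\dots,g_N)=\|N^{-1}\sum_i\xi_i(g_i)\|_1$. Define
$$\mathcal K=\frac1N\sum_i\operatorname{conv}\{\xi_i(g):g\in\mathcal M_i(X)\}.$$
By the minimax theorem,
$$\min_{\xi\in\mathcal K}\|\xi\|_1=\max_{v\in[-1,1]^D}F(v),\qquad F(v)=\frac1N\sum_i\min_{g\in\mathcal M_i(X)}\Big[v(Z_i,g)-\sum_z\mu(z)v(z,g)\Big].$$
Half of the bracketed function lies in $[-1,1]$ and satisfies (3). So (S.5) gives $\mathbb EF(v)_+\le2\kappa_m$ for each fixed $v$. Also, $F$ is 2-Lipschitz in the supremum norm. Restricting $v$ to the grid of multiples of $1/r$ shows that, for every integer $r\ge1$,
$$\mathbb E\min_{\xi\in\mathcal K}\|\xi\|_1\le2/r+2(2r+1)^D\kappa_m .$$

Finally, fix $X$ and a minimizing point of $\mathcal K$. Draw the tables $g_i$ independently, according to the convex weights that represent this point. Each coordinate of $N^{-1}\sum_i\xi_i(g_i)$ has standard deviation at most $N^{-1/2}$, so some draw is within $\ell_1$ distance $D/\sqrt N$ of the point. Since $N\ge m$,
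$$\mathbb E\Delta^*\le\epsilon_m:=\inf_{r\ge1}\big\{2/r+2(2r+1)^D\kappa_m\big\}+D/\sqrt m .$$
This tends to zero, and does so polynomially whenever $\kappa_m$ does. ∎

### A.2 Proof of Propositions 1 and 2

Let $g_1,\dots,g_N$ attain $\Delta^*$. By (1), every $h:\Omega\times\mathcal G\to[-1,1]$ satisfies
$$\Big|\frac1N\sum_ih(Z_i,g_i)-\frac1N\sum_i\sum_z\mu(z)h(z,g_i)\Big|\le\Delta^*. \tag{S.6}$$

*Proof of Proposition 1.* Take $\eta_i=(i)$. For $x\in\{0,1\}$, apply (S.6) to $h=1\{z=x\}$ and to $h=1\{z=x\}g(0)$. By Theorem 1, the treated and control averages of $g_i(0)$ both equal $N^{-1}\sum_ig_i(0)+o_P(1)$. For controls, $g_i(0)=Y_i$. For treated units, $g_i(0)=Y_i-A_i(T_i)$, where $T_i$ is the set defining $g_i$. Equating the two averages proves the first claim. The second follows because $A_i(T_i)\le1\{i\text{ is helped}\}$. ∎

*Proof of Proposition 2.* If $X\in B$, then $g_i(X_i)=1$ for all $i$. The assignments defining $g_i$ form a combinatorial line, so $g_i(z)=0$ for some $z$. Applying (S.6) to $h(z,g)=g(z)$ gives $\Delta^*\ge1/|Q|$ on this event. ∎

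### A.3 Proof of Theorem 2

(a) Let $\hat\lambda$ be the empirical distribution of the minimizing tables, and put $p'(y\mid z)=\hat\lambda\{g:g(z)=y\}$. By (S.6) and (2),
$$\psi\ge\frac1N\sum_ic(Z_i,g_i)\ge\sum_{z,g}\mu(z)\hat\lambda(g)c(z,g)-\Delta^*\ge L(p')-\Delta^* .$$
Let $\hat\mu$ be the empirical distribution of the exposures. Since $g_i(Z_i)=Y_i$, (S.6) also gives
$$|\hat\mu(z)-\mu(z)|\le\Delta^*,\qquad|\hat\mu(z)\hat p(y\mid z)-\mu(z)p'(y\mid z)|\le\Delta^*.$$
Hence $|\hat p(y\mid z)-p'(y\mid z)|\le2\Delta^*/\rho$.

The program (2) is feasible for every $p$, as the entries of $g$ may be drawn independently. Its dual feasible region does not depend on $p$, so $L$ is a maximum of finitely many linear functions and is Lipschitz. Thus $\psi\ge L(\hat p)-C\Delta^*$ for a constant $C$, and Theorem 1 completes the proof.

(b) Draw tables $g_i$ independently from a minimizer of (2), independently of $X$, and let $f_i(x)=g_i(x_{\eta_i})$. The data then have the stated law, and averaging over the tables gives $\mathbb P(\tilde L\le\psi)\ge1-\alpha$.

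Here $\psi=N^{-1}\sum_ic(Z_i,g_i)$ has mean $L(p)$. Its terms are independent within each panel, so by convexity its variance is at most $1/m$. Therefore $\psi\to L(p)$ in probability, and the claim follows. ∎

### A.4 Proof of Theorem 3

(a) Apply Theorem 1 with $R$ as the treatment vector and $(Y_i^0,\dots,Y_i^K)\in\mathcal Y^{K+1}$ as the outcome. In any local table $G$, component $a$ is $f_i(\sigma_aR^z)$. This depends on $z$ only through $\sigma_az$, so it has the form $g^a(\sigma_az)$.

Let $\hat\lambda$ be the empirical distribution of the minimizing tables. The empirical distribution of $(R_{\eta_i},G_i)$ is at $\ell_1$ distance $\Delta^*$ from $\mu\otimes\hat\lambda$. The map $(z,G)\mapsto(z,G(z))$ sends the first to $\hat P$ and the second to a member of $\mathcal P$. It does not increase $\ell_1$ distance, which proves the claim.

(b) Draw tuples $(g_i^0,\dots,g_i^K)$ independently from a law that generates $P$. For an assignment $x$, let $a(x)$ be the intervention whose treatment distribution is nearest to the empirical distribution of $x$, breaking ties arbitrarily. Set
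$$f_i(x)=g_i^{a(x)}(x_{\eta_i}).$$
The treatment distributions are distinct, so with probability tending to one, $a(\sigma_aR)=a$ for all $a$. On this event, $Y_i^a=g_i^a(\sigma_aR_{\eta_i})$.

The variance bound in A.3 then gives $\hat P\to P$. Given $R$, the variables $g_i^0(\sigma_0R_{\eta_i})$ are independent, with laws determined by the observable marginal of $P$. This proves the final claim. ∎

### A.5 Proof of Theorem 4

Put $\phi_i=\min_{g\in\mathcal M_i^\pm(X)}u(Z_i,g)$. Fix a panel of size $n$, condition on treatments outside its lists, and let $\Phi$ be the average of $\phi_i$ over the panel.

Draw two independent copies of each of the $k$ columns of its exposure array. Each $\omega\in\{0,1\}^k$ selects one copy of every column. We write $Z_i^\omega$, $\phi_i^\omega$ and $\Phi^\omega$ for the resulting values.

Let $E_i$ be the event that, in every column, the two copies differ in row $i$. On $E_i$, the map $\omega\mapsto Z_i^\omega$ is a bijection onto $\Omega$. Define $g(Z_i^\omega)$ to be the outcome of unit $i$ under array $\omega$. Taking $S_t$ to be the rows where the two copies of column $t$ differ shows that $g$ is a mixed table of unit $i$ at each of the $2^k$ arrays. By (3),
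$$1_{E_i}\sum_\omega\mu(Z_i^\omega)\phi_i^\omega\le0 .$$
Let $\nu(z)=\mu(\mathbf 1-z)\ge\rho$. The product $\mu(z)\nu(z)$ does not depend on $z$, so $\sum_\omega1_{E_i}\phi_i^\omega/\nu(Z_i^\omega)\le0$. Consequently,
$$\sum_\omega\Phi^\omega\le\sum_\omega D^\omega,\qquad D^\omega=\frac1n\sum_i\phi_i^\omega\Big(1-\frac{1_{E_i}}{\nu(Z_i^\omega)}\Big).$$

Given array $\omega$, the values $\phi_i^\omega$ are fixed, and the events $E_i$ are independent with probabilities $\nu(Z_i^\omega)$. Each summand therefore has mean zero and lies in an interval of length at most $1/\rho$. By Hoeffding's inequality, $\mathbb Ee^{sD^\omega}\le\exp(s^2/(8\rho^2n))$.

For $s>0$, (S.1) and Hölder's inequality now give
$$\big(\mathbb Ee^{s\Phi}\big)^{2^k}\le\mathbb Ee^{s\sum_\omega\Phi^\omega}\le\mathbb Ee^{s\sum_\omega D^\omega}\le\exp\Big(\frac{4^ks^2}{8\rho^2n}\Big).$$
Hence $\mathbb Ee^{s\Phi}\le\exp(2^ks^2/(8\rho^2m))$ for every panel. By convexity, the same bound holds for the weighted average $N^{-1}\sum_i\phi_i$ of the panels. Chernoff's bound yields
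$$\mathbb P\Big(N^{-1}\sum_i\phi_i>t\Big)\le\exp\big(-\rho^2mt^2/2^{k-1}\big),$$
and setting the right side equal to $\alpha$ proves the theorem. ∎

### A.6 Proof of (4)

Let $b_1,\dots,b_4$ denote $g(1,1)$, $g(0,0)$, $1-g(1,0)$ and $1-g(0,1)$, with means $e_1,\dots,e_4$. Their sum $S$ has mean $2+\beta$, and we must minimize $\mathbb P(S\ge3)$. Let $\ell\in[0,1]$ be the right side of (4).

The indicator $1\{S\ge3\}$ is at least $(S-2)/2$, and at least $S-2-b_j$ for each $j$. Taking expectations gives $L(p)\ge\ell$.

For the reverse inequality, put $h_j=(e_j-\ell)_+\le1-\ell$. We claim that $\sum_jh_j\le2(1-\ell)$.

- If at most two $h_j$ are positive, this is immediate.
- If three are positive, their means sum to at most $2+\beta-\min_je_j\le2+\ell$, so $\sum_jh_j\le2-2\ell$.
- If all four are positive, then $\sum_jh_j=2+\beta-4\ell\le2-2\ell$.

The vertices of $\{v\in[0,1]^4:\sum_jv_j\le2\}$ are the binary vectors with $S\le2$. So $h$ is $1-\ell$ times a mixture of such vectors. The remainder $e-h$ lies in $[0,\ell]^4$, and is $\ell$ times a mixture of binary vectors. Together these give a feasible distribution with $\mathbb P(S\ge3)\le\ell$. ∎
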